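\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{A Sharp Stability Criterion for the Continuous Time Trajectories of
Isotropic Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The ES-IGO-flow is the continuous time model of rank-based evolution strategies
that adapt a mean and a single variance by natural gradient steps. Akimoto, Auger
and Hansen proved that it converges globally on convex quadratic functions and
locally at minima with a positive definite Hessian, provided that the growth rate
$\alpha$ of the log-variance on linear functions is positive.

We replace these sufficient conditions by necessary and sufficient ones. A point at
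which the gradient or the Hessian is nonzero is asymptotically stable if and only
if $\alpha\ge0$ and the point is a local minimizer and an isolated critical point.
In particular, a Hessian of rank one is enough. A $\mathcal C^\infty$ example shows
that rank zero is not, whatever the weights. For $\alpha>0$ we give convergence
rates, also at non-isolated minima, and extend local convergence to finite
populations with a constant learning rate. We also prove global convergence on a
class that contains all differentiable convex functions with a unique minimizer.
\end{abstract}

\section{Introduction}

Evolution strategies (ESs) minimize a function by sampling from a Gaussian
distribution and moving its parameters towards the best ranked samples.
Information-Geometric Optimization (IGO) \cite{OAAH} views such updates as
discretizations of an ordinary differential equation (ODE). For the distributions
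$\mathcal N(m,vI_d)$, the solutions of this ODE form the \emph{ES-IGO-flow}. It
models both the pure rank-$\mu$ CMA-ES and xNES with one variance parameter. The
flow is determined by a non-increasing weight function $w$, and it is the same on
an objective $h$ as on any strictly increasing transformation of $h$.

Akimoto, Auger and Hansen \cite{AAH12} proved two theorems on this flow. Both
assume that $w$ is Lipschitz and that $\ln v$ grows on linear functions at a rate
$\alpha>0$. The first says that $(x^*,0)$ is globally asymptotically stable if $h$
is a positive definite quadratic with minimizer $x^*$. The second says that
$(x^*,0)$ is locally asymptotically stable if $h$ is $\mathcal C^2$, has level sets
of measure zero, and has a critical point $x^*$ with positive definite Hessian.

Glasmachers \cite{Gla12} also proved convergence of the isotropic flow on convex
quadratics. Later work has largely concerned discrete time. An ODE method gives
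geometric convergence of a step-size adaptive ES \cite{AAH22}, and Markov chain
methods treat smooth scaling-invariant functions \cite{TAH}. Kimura and Akimoto
\cite{KA} obtain a conditional convergence result for full covariance matrices on
quadratics. The closest recent local result is due to Gissler \cite{Gis}. He proves
linear convergence, with high probability, of an ES with a different step-size rule
at minima whose Hessian is positive definite and locally Lipschitz. None of these
results covers a general minimum with a singular Hessian, such as that of the curved
valley $(x_2-x_1^2)^2+x_1^4$. For the elitist $(1+1)$-ES, convergence results
without such structure are known \cite{Gla20,He}, but there the objective value is
monotone by construction. Likewise, the IGO-flow with truncation weights improves a
quantile of the objective \cite{OAAH}, but that argument does not apply to the
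weights of \cite{AAH12}.

In this paper we determine which hypotheses of \cite{AAH12} are needed. The main
result is Theorem~\ref{thm:local}. If $h$ is $\mathcal C^2$ near $x^*$ and its
gradient and Hessian at $x^*$ are not both zero, then
\[
(x^*,0)\text{ is locally asymptotically stable}\iff
\begin{cases}\alpha\ge0,\\ x^*\text{ is a local minimizer, and}\\
x^*\text{ is an isolated critical point.}\end{cases}
\]
Theorem~\ref{thm:flat} shows that points with zero gradient and zero Hessian must be
excluded. Theorem~\ref{thm:rate} gives rates for $\alpha>0$. It shows that at an
isolated critical point, positive definiteness decides whether convergence is
exponential, and not whether it occurs. Theorem~\ref{thm:global} extends global
convergence from quadratics to convex and more general star-shaped functions, and
Theorem~\ref{thm:stoch} treats the stochastic algorithm.

The main observation is that a single nonzero eigenvalue of the Hessian keeps the
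objective close to a non-constant quadratic polynomial at the scale of the samples,
whatever the ratio of gradient to step-size. It follows that $h(m)+\kappa v$ is a
Lyapunov function near a minimum, for small $\kappa>0$. Comparison with Taylor
models is already used in \cite{AAH12}, and potentials of the form ``objective plus
squared step-size'' are familiar from stochastic trust-region methods \cite{CMS}.
Our global Lyapunov function is that of \cite{AAH12} with the coefficient of $v$
doubled. We also use Wa\.zewski's retract argument \cite{Waz} and {\L}ojasiewicz's
length argument for gradient flows (see \cite{AK}).

Section~\ref{sec:flow} defines the flow. Section~\ref{sec:lyap} constructs the
Lyapunov functions, and Section~\ref{sec:conv} contains the theorems.

\paragraph*{\bf Notation.}
We write $\theta=(m,v)\in\Theta=\R^d\times(0,\infty)$ and $\sigma=\sqrt v$. The
vectors $Z,Z'$ are independent and standard normal in $\R^d$, and $\Phi$ is the
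standard normal distribution function. ``Null'' refers to Lebesgue measure. A dot
denotes the derivative along the flow. The letters $c,C$ denote positive constants
that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{The ES-IGO-flow}\label{sec:flow}

The objective is $f=g\circ h$, where $h:\R^d\to\R$ is measurable and $g$ is strictly
increasing. Throughout the paper we make the first assumption of \cite{AAH12}:

\smallskip\noindent
(B1): $w:[0,1]\to\R$ is Lipschitz and non-increasing, and $w(0)>w(1)$.
\smallskip

\noindent For a measurable $u:\R^d\to\R$ put $W_u(z)=w(\Pr[u(Z')\le u(z)])$ and
\[
b(u)=\E[W_u(Z)Z],\qquad s(u)=\E[W_u(Z)(\norm Z^2/d-1)].
\]
Both $\norm{b(u)}$ and $|s(u)|$ are bounded by a constant $M$ that depends only on
$w$ and $d$. Strictly increasing transformations of $u$ do not change $b$ or $s$,
so we take $f=h$. We write $b(\theta)$ and $s(\theta)$ for the values at
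$u(z)=h(m+\sigma z)$. The ES-IGO ODE of \cite{AAH12} is
\begin{equation}\label{eq:ode}
\dot m=\sigma\,b(\theta),\qquad \dot v=v\,s(\theta).
\end{equation}
It is equivariant under rigid motions of $\R^d$.

\begin{proposition}[{\cite[Proposition~1 and its proof]{AAH12}}]
The right-hand side of \eqref{eq:ode} is locally Lipschitz on $\Theta$. Every
initial value in $\Theta$ determines a unique solution $[0,\infty)\to\Theta$.
\end{proposition}

In particular, solutions depend continuously on their initial values. For a linear
function $u(z)=\nu^\tp z$ with $\norm\nu=1$ we have $b(u)=-b_0\nu$ and
$s(u)=\alpha$, where
\[
b_0=-\E[w(\Phi(Z_1))Z_1]>0,\qquad \alpha=\tfrac1d\,\E[w(\Phi(Z_1))(Z_1^2-1)].
\]

\begin{remark}
Assumption (B2) of \cite{AAH12} is $\alpha>0$. It excludes all weights for which
$w(q)+w(1-q)$ is constant, since these have $\alpha=0$. The centered ranks
$w(q)=\frac12-q$ are an example.
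\end{remark}

\begin{remark}\label{rem:law}
If $u$ has null level sets, then $W_u=\varphi\circ u$, where $\varphi$ is continuous
and non-increasing, with limits $w(0)$ at $-\infty$ and $w(1)$ at $+\infty$.
Moreover, $W_u(Z)$ has the law of $w$ applied to a uniform variable on $[0,1]$.
Hence it is not almost surely constant.
\end{remark}

\begin{lemma}[Comparison]\label{lem:comp}
Let $D$ be the event that exactly one of the inequalities $u(Z')\le u(Z)$ and
$\tilde u(Z')\le\tilde u(Z)$ holds. Then
\[
\norm{b(u)-b(\tilde u)}+|s(u)-s(\tilde u)|\le C\,\E[(1+\norm Z^2)\mathbf 1_D].
\]
If $u_k\to u$ pointwise and $u$ has null level sets, then $b(u_k)\to b(u)$ and
$s(u_k)\to s(u)$.
\end{lemma}
\begin{proof}
Since $w$ is Lipschitz, $|W_u(Z)-W_{\tilde u}(Z)|\le C\Pr[D\mid Z]$. This gives the
inequality. In the second claim $u(Z)\ne u(Z')$ almost surely, so the corresponding
indicators tend to zero almost surely and dominated convergence applies.
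\qed\end{proof}

\section{Stability and Lyapunov Functions}\label{sec:lyap}

The limits of interest lie on the boundary of $\Theta$. We use the notions of
stability that \cite{AAH12} introduced for such points.

\begin{definition}[Stability]
A point $\theta^*=(x^*,0)$ is \emph{stable} if, for each neighborhood of
$\theta^*$, all solutions that start in $\Theta$ close enough to $\theta^*$ remain in
that neighborhood. It is \emph{locally attractive} if all solutions that start in
$\Theta$ close enough to $\theta^*$ converge to it. It is \emph{locally
asymptotically stable} if both properties hold, and \emph{globally asymptotically
stable} if it is stable and every solution converges to it.
\end{definition}

The sign of $\alpha$ determines whether the flow can stall away from critical points.

\begin{lemma}[Slopes]\label{lem:slope}
Let $h$ be $\mathcal C^1$ with $\nabla h\ne0$ on an open set $O$.
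\begin{itemize}
\item[(a)] Suppose that $\alpha>0$, or that $\alpha=0$ and $\nabla h$ is locally
Lipschitz on $O$. Let $K\subset O$ be compact. Then no solution satisfies both
$v(t)\to0$ and $m(t)\in K$ for all large $t$.
\item[(b)] Suppose that $\alpha<0$, and let $x\in O$ and $\varepsilon>0$. For all
small $v_0$, the solution from $(x,v_0)$ converges to a point $(\bar x,0)$ with
$\bar x\in O$ and $\norm{\bar x-x}\le\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
For $m$ in a compact set $K\subset O$ put
\[
\nu=\frac{\nabla h(m)}{\norm{\nabla h(m)}},\qquad
u_\theta(z)=\frac{h(m+\sigma z)-h(m)}{\sigma\norm{\nabla h(m)}}.
\]
Along any sequence with $\sigma\to0$ and $m$ convergent, $\nu$ converges and
$u_\theta(z)-\nu^\tp z\to0$ for each $z$. By Lemma~\ref{lem:comp} and compactness,
\begin{equation}\label{eq:lin}
s(\theta)\to\alpha\quad\text{and}\quad b(\theta)+b_0\nu\to0
\qquad\text{as $\sigma\to0$, uniformly in $m\in K$.}
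\end{equation}

(a) Suppose such a solution exists. If $\alpha>0$, then $v$ is eventually increasing
by \eqref{eq:lin}, a contradiction. Let $\alpha=0$. There is $r>0$ such that
$|u_\theta(z)-\nu^\tp z|\le C\sigma\norm z^2$ for $m\in K$ and
$\norm z\le r/\sigma$. Put
\[
\xi=\nu^\tp(Z-Z')/\sqrt2,\qquad \rho=\norm Z^2+\norm{Z'}^2-\xi^2 .
\]
These variables are independent, with laws $\mathcal N(0,1)$ and $\chi^2_{2d-1}$. Let
$D$ be the event of Lemma~\ref{lem:comp} for $u_\theta$ and $\nu^\tp z$. On $D$,
either $\xi^2+\rho>r^2/\sigma^2$ or $|\xi|\le C\sigma(\xi^2+\rho)$. In the latter
case, $|\xi|\ge1/(2C\sigma)$ or $|\xi|\le2C\sigma\rho$. Hence
\[
D\subset\{\xi^2+\rho\ge c/\sigma^2\}\cup\{|\xi|\le2C\sigma\rho\}.
\]
The integral of $1+\xi^2+\rho$ over either event is $O(\sigma)$: use Markov's
inequality for the first and condition on $\rho$ for the second. Thus
$|s(\theta)|\le C\sigma$. The derivative of $1/\sigma$ is $-s/(2\sigma)\le C$, so
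$\int_0^\infty\sigma\,\rmd t=\infty$. By \eqref{eq:lin},
$\frac{\rmd}{\rmd t}h(m)=\sigma\nabla h(m)^\tp b\le-c\sigma$ for large $t$. This is
impossible because $h$ is bounded on $K$.

(b) Decrease $\varepsilon$ so that the closed ball $K$ of radius $\varepsilon$ about
$x$ lies in $O$. For small $v_0$, \eqref{eq:lin} gives
$\sigma(t)\le\sqrt{v_0}\,e^{\alpha t/4}$ as long as $m$ stays in $K$. During that time
$m$ travels a distance at most $4M\sqrt{v_0}/|\alpha|<\varepsilon$. So $m$ never
leaves $K$, and it converges.
\qed\end{proof}

Our first Lyapunov function is global.

\begin{lemma}\label{lem:V}
Let $h$ be continuous, have null level sets, and be non-decreasing along every ray
from $x^*$. Then $V(\theta)=\norm{m-x^*}^2+2dv$ satisfies $\dot V<0$ on $\Theta$.
\end{lemma}
\begin{proof}
Let $\pi$ be the density of $\mathcal N(m,vI_d)$ and let
$W(x)=w(\Pr[h(m+\sigma Z)\le h(x)])$. By \eqref{eq:ode},
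\begin{align*}
\dot V&=2\int W(x)\bigl((x-x^*)^\tp(x-m)-dv\bigr)\pi(x)\,\rmd x\\
&=-2v\int W(x)\operatorname{div}\bigl((x-x^*)\pi(x)\bigr)\,\rmd x .
\end{align*}
In polar coordinates $x=x^*+r\omega$, the divergence is $r^{1-d}\partial_r(r^d\pi)$.
The function $W_\omega(r)=W(x^*+r\omega)$ is bounded, continuous and non-increasing.
Integration by parts in $r$ gives
\[
\dot V=2v\int_{\norm\omega=1}\int_0^\infty r^d\pi(x^*+r\omega)\,
\rmd W_\omega(r)\,\rmd\omega\le0 .
\]
Equality would force $W=W(x^*)$ almost everywhere, contrary to
Remark~\ref{rem:law}.
\qed\end{proof}

The second Lyapunov function is local. For the rest of this section, let $h$ be
$\mathcal C^2$ near a critical point $x^*$ with Hessian $A\neq0$. We normalize
\begin{equation}\label{eq:norm}
x^*=0,\qquad h(0)=0,\qquad A=\operatorname{diag}(\lambda_1,\dots,\lambda_d),
\end{equation}
and for $\theta$ near $\theta^*=(0,0)$ we put
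\[
\gamma=\nabla h(m),\qquad N=\norm\gamma+\sigma,\qquad p=\gamma/N,\qquad
\tau=\sigma/N=1-\norm p .
\]
For any $p$ in the closed unit ball, again with $\tau=1-\norm p$, define
\[
Q_p(z)=p^\tp z+\tfrac\tau2\,z^\tp Az,\qquad B(p)=b(Q_p),\qquad S(p)=s(Q_p).
\]
Since $A\ne0$, no $Q_p$ is constant, so every $Q_p$ has null level sets. By
Lemma~\ref{lem:comp}, $B$ and $S$ are continuous on the closed unit ball. Note that
$S(p)=\alpha$ if $\norm p=1$.

\begin{lemma}[Quadratic Models]\label{lem:model}
\begin{itemize}
\item[(i)] $b(\theta)=B(p)+o(1)$ and $s(\theta)=S(p)+o(1)$ as $\theta\to\theta^*$ in
$\Theta$.
\item[(ii)] $B_i(p)=0$ if $p_i=0$, and $p_iB_i(p)<0$ otherwise.
\item[(iii)] $S(0)<0$ if $A$ is positive semidefinite, and $S(0)>0$ if $A$ is
negative semidefinite.
\item[(iv)] If $A$ has eigenvalues of both signs, then $p_iB_i(p)\le-c\,p_i^2$
whenever $\lambda_i<0$ and $\norm p\le\frac12$.
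\end{itemize}
\end{lemma}
\begin{proof}
(i) For fixed $z$ and $\theta$ close to $\theta^*$, Taylor's formula gives
\[
\frac{h(m+\sigma z)-h(m)}{\sigma N}
=p^\tp z+\tau\int_0^1(1-t)\,z^\tp\nabla^2h(m+t\sigma z)\,z\,\rmd t .
\]
Every sequence $\theta_k\to\theta^*$ has a subsequence along which $p$ tends to some
$\bar p$. Along it the right-hand side tends to $Q_{\bar p}(z)$. Now use
Lemma~\ref{lem:comp} and the continuity of $B$ and $S$.

(ii) Write $W=W_{Q_p}=\varphi\circ Q_p$ as in Remark~\ref{rem:law}, and let $R_i$
change the sign of the $i$-th coordinate. Then
\begin{equation}\label{eq:refl}
Q_p(z)-Q_p(R_iz)=2p_iz_i,\qquad 2B_i(p)=\E\bigl[Z_i\bigl(W(Z)-W(R_iZ)\bigr)\bigr].
\end{equation}
This settles the case $p_i=0$. Let $p_i\ne0$. The continuous function
$p_iz_i(W(z)-W(R_iz))$ is non-positive. So $p_iB_i(p)\le0$, with equality only if
$W=W\circ R_i$. Assume equality and take $a\in(w(1),w(0))$. The open set
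$\Omega=\{W>a\}$ is invariant under $R_i$, has Gaussian measure in $(0,1)$, and has
the form $\{Q_p<a'\}$. On its boundary $Q_p=Q_p\circ R_i=a'$, and hence $z_i=0$. So
each of the half-spaces $\{z_i>0\}$ and $\{z_i<0\}$ is contained in $\Omega$ or
disjoint from it. By symmetry $\Omega$ has measure $0$ or $1$, a contradiction.

(iii) Let $A$ be positive semidefinite and $p=0$. The direction $\omega=Z/\norm Z$ is
independent of $\norm Z$, and $W(r\omega)$ is continuous and non-increasing in $r$.
Given $\omega$, the covariance of $W(Z)$ and $\norm Z^2$ is therefore non-positive,
and it is zero only if $W(r\omega)=W(0)$ for all $r$. By Remark~\ref{rem:law}, this
cannot hold for almost all $\omega$. Thus $S(0)<0$. In the negative semidefinite case
the monotonicity is reversed.

(iv) Let $\lambda_i<0<\lambda_j$. Put $\tilde Q(z)=Q_p(z)-p_iz_i$ and
$\Delta(y)=\varphi(y-|p_i|)-\varphi(y+|p_i|)\ge0$. By \eqref{eq:refl},
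\begin{align}
-2p_iB_i(p)&=\E\bigl[|p_iZ_i|\bigl(\varphi(\tilde Q(Z)-|p_iZ_i|)
-\varphi(\tilde Q(Z)+|p_iZ_i|)\bigr)\bigr]\notag\\
&\ge|p_i|\,\E\bigl[\mathbf 1_{\{Z_i\ge1\}}\Delta(\tilde Q(Z))\bigr].\label{eq:low}
\end{align}
The laws of the variables $Q_p(Z)$ are tight. So there is $T>0$, independent of $p$,
with $\varphi(-T)-\varphi(T)\ge(w(0)-w(1))/2$. Consequently
\[
\int_{-T-1}^{T+1}\Delta(y)\,\rmd y\ge2|p_i|\bigl(\varphi(-T)-\varphi(T)\bigr)
\ge c|p_i| .
\]
Consider the box given by $z_i\in[R,R+1]$, $z_j\in[0,R']$ and $z_k\in[0,1]$ for
$k\ne i,j$. Choose first $R\ge1$ and then $R'$ so large that, for all
$\norm p\le\frac12$, we have $\tilde Q<-T-1$ on the face $z_j=0$ and $\tilde Q>T+1$ on
the face $z_j=R'$. On the box $|\partial_j\tilde Q|\le C$, so
\[
C\int_0^{R'}\Delta(\tilde Q)\,\rmd z_j
\ge\int_0^{R'}\Delta(\tilde Q)\,\partial_j\tilde Q\,\rmd z_j
\ge\int_{-T-1}^{T+1}\Delta(y)\,\rmd y\ge c|p_i| .
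\]
The Gaussian density is bounded below on the box. Hence the expectation in
\eqref{eq:low} is at least $c|p_i|$.
\qed\end{proof}

\begin{lemma}\label{lem:L}
Suppose $S(0)\ne0$. There are $\kappa$ with $\kappa S(0)<0$ and $c_0>0$ such that
\begin{equation}\label{eq:key}
p^\tp B(p)+\kappa\tau S(p)\le-2c_0\qquad\text{for all }\norm p\le1 .
\end{equation}
For all small $r>0$, the function $L(\theta)=h(m)+\kappa v$ satisfies
\begin{equation}\label{eq:L}
\dot L\le-c_0\,\sigma N\qquad\text{on }\
\U_r=\{\theta\in\Theta:\norm m\le r,\ \sigma\le r\}.
\end{equation}
\end{lemma}
\begin{proof}
Choose $\delta\in(0,1)$ such that $S(p)S(0)>0$ for $\norm p\le\delta$. For these $p$,
the left-hand side of \eqref{eq:key} is negative whenever $\kappa S(0)<0$, by
Lemma~\ref{lem:model}(ii). For $\norm p\ge\delta$, the same lemma and compactness
give $p^\tp B(p)\le-c$, so the left-hand side is negative if $|\kappa|<c/M$. By
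continuity we obtain \eqref{eq:key}. Finally
$\dot L=\sigma N\,(p^\tp b(\theta)+\kappa\tau s(\theta))$, and
Lemma~\ref{lem:model}(i) gives \eqref{eq:L}.
\qed\end{proof}

We will also use the following consequence of Lemma~\ref{lem:model}(i):
\begin{equation}\label{eq:gamma}
\dot\gamma=\sigma\nabla^2h(m)\,b(\theta)=\sigma\bigl(AB(p)+o(1)\bigr)
\qquad\text{as }\theta\to\theta^*.
\end{equation}

\section{Convergence of the ES-IGO-flow}\label{sec:conv}

Recall that $f=g\circ h$ and that (B1) is in force. We begin with global convergence.

\begin{theorem}\label{thm:global}
Let $h$ be $\mathcal C^1$ on $\R^d$, and let its set $X^*$ of global minimizers be
nonempty and null. Suppose that $h$ has no other critical points and is
non-decreasing along every ray that starts in $X^*$. Suppose that $\alpha>0$, or that
$\alpha=0$ and $\nabla h$ is locally Lipschitz. Then all points of $X^*\times\{0\}$
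are stable, and every solution converges to one of them. If instead $\alpha<0$, then
some solutions converge to points $(\bar x,0)$ with $\nabla h(\bar x)\ne0$.
\end{theorem}
\begin{proof}
The last claim is Lemma~\ref{lem:slope}(b). The level sets of $h$ other than $X^*$
are $\mathcal C^1$ hypersurfaces, so all level sets are null. Thus Lemma~\ref{lem:V}
applies to each $x^*\in X^*$. This gives stability, and it shows that every solution
is bounded.

Fix a solution and one of the functions $V$. Since $V$ converges along the solution,
it takes the same value at all limit points. If a limit point lay in $\Theta$, the
solution starting there would consist of limit points, contrary to $\dot V<0$. Hence
$v(t)\to0$. By Lemma~\ref{lem:slope}(a) with $O=\R^d\setminus X^*$, some limit point
$\bar x$ of $m(t)$ lies in $X^*$. The function $\norm{m(t)-\bar x}^2+2dv(t)$ is
decreasing and tends to zero along a sequence of times. So it tends to zero.
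\qed\end{proof}

The hypotheses on $h$ hold for every differentiable convex function whose set of
minimizers is nonempty and has empty interior. For a positive definite quadratic, we
find that $(x^*,0)$ is globally asymptotically stable if and only if $\alpha\ge0$.
We now turn to the main result, which requires no convexity.

\begin{theorem}\label{thm:local}
Let $h$ be measurable on $\R^d$ and $\mathcal C^2$ near $x^*$, and suppose that
$\nabla h(x^*)$ and $\nabla^2h(x^*)$ are not both zero. Then $\theta^*=(x^*,0)$ is
locally asymptotically stable if and only if $\alpha\ge0$ and $x^*$ is both a local
minimizer and an isolated critical point of $h$.
\end{theorem}
\begin{proof}
There are non-critical points $x\ne x^*$ arbitrarily close to $x^*$. If $\alpha<0$,
Lemma~\ref{lem:slope}(b) therefore shows that $\theta^*$ is not locally attractive. If
$\alpha\ge0$ and $\nabla h(x^*)\ne0$, no solution converges to $\theta^*$, by
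Lemma~\ref{lem:slope}(a). So we may assume that $\alpha\ge0$ and that $x^*$ is
critical, with the normalization \eqref{eq:norm}. Three cases remain.

\smallskip\noindent
\emph{Case 1: $0$ is a local minimizer and an isolated critical point.}
Here $A$ is positive semidefinite, so Lemma~\ref{lem:L} holds with $\kappa>0$. Take
$r$ so small that \eqref{eq:L} holds and that $\nabla h(x)\ne0$ and $h(x)>0$ for
$0<\norm x\le r$. The latter is possible because a nearby zero of $h$ would be a local
minimizer, hence critical. On the part of $\U_r$ where $\norm m=r$ or $\sigma=r$, the
function $L$ has a positive lower bound. A solution that starts in $\U_r$ with $L$
below this bound stays in $\U_r$. As $r$ can be arbitrarily small, $\theta^*$ is stable.

Along such a solution $L$ decreases to a limit $L_\infty\ge0$, and
$\int_0^\infty v\,\rmd t\le\int_0^\infty\sigma N\,\rmd t<\infty$. Since
$|\dot v|\le Mv$, it follows that $v\to0$. If $L_\infty>0$, then $m(t)$ eventually
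stays in $\{x:\norm x\le r,\ h(x)\ge L_\infty/2\}$. This compact set contains no
critical point, which contradicts Lemma~\ref{lem:slope}(a). Hence $L_\infty=0$ and
$\theta(t)\to\theta^*$.

\smallskip\noindent
\emph{Case 2: $0$ is not a local minimizer.}
Suppose that $\theta^*$ is locally asymptotically stable. Then solutions that start
close enough to $\theta^*$ stay in any prescribed neighborhood and converge to
$\theta^*$. If $S(0)\ne0$, choose such an initial value with $h(m)<0$ and with $v$ so
small that $L<0$. By \eqref{eq:L}, $L$ cannot tend to zero, a contradiction.

Let $S(0)=0$. By Lemma~\ref{lem:model}(iii), $A$ has eigenvalues of both signs. For a
vector $y$, let $y_-$ consist of the coordinates with $\lambda_i<0$, and $y_+$ of the
others. For a constant $\varepsilon>0$ put
\[
J=\norm{\gamma_+}^2-\norm{\gamma_-}^2+\varepsilon v,\qquad
G(p)=2\sum_i|\lambda_i|\,p_iB_i(p).
\]
By \eqref{eq:gamma}, $\dot J=\sigma N\,(G(p)+\varepsilon\tau S(p)+o(1))$. If $J=0$,
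then $p$ belongs to the compact set
\[
\Gamma=\{p:\norm p\le1,\ \norm{p_-}^2=\norm{p_+}^2+\varepsilon\tau^2\}.
\]
We claim that $G+\varepsilon\tau S<0$ on $\Gamma$ for small $\varepsilon$. By
Lemma~\ref{lem:model}(ii) and (iv), there is $c_1>0$ with
$G(p)\le-c_1\norm{p_-}^2$ for $\norm p\le\frac12$. Since $S(0)=0$, there is
$\delta\in(0,\frac12]$ with $S(p)\le c_1\tau/2$ for $\norm p\le\delta$. For such $p$ in
$\Gamma$ we get $G+\varepsilon\tau S\le-c_1\varepsilon\tau^2/2<0$. The rest of $\Gamma$
lies in the compact set $\{\delta\le\norm p\le1,\ \norm{p_-}\ge\norm{p_+}\}$. There
$G\le-c_2<0$ by Lemma~\ref{lem:model}(ii), with $c_2$ independent of $\varepsilon$. The
claim follows on fixing $\varepsilon<c_2/M$.

Thus, near $\theta^*$, we have $\dot J<0$ wherever $J=0$, and the condition $J<0$ is
preserved. Under this condition $\norm p\ge\sqrt\varepsilon\,(1-\norm p)$, so $p$ is
bounded away from zero. Hence
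$\frac{\rmd}{\rmd t}h(m)=\sigma N(p^\tp B(p)+o(1))<0$ on $\{J<0\}$ near $\theta^*$.
Start with $m$ a short eigenvector of $A$ for a negative eigenvalue, and with $v$
small enough. Then $J<0$ and $h(m)<0$ initially, so $h(m(t))$ cannot tend to zero.
This is again a contradiction.

\smallskip\noindent
\emph{Case 3: $0$ is a local minimizer and a limit of other critical points.}
Now $A$ is positive semidefinite, and it is singular by the inverse function theorem.
Let $\Pi$ be the orthogonal projection onto $\ker A$, and take $\kappa>0$ from
Lemma~\ref{lem:L}. For a critical point $\bar x\ne0$ near $0$ put
\[
y=m-\bar x,\qquad E=\tfrac12y^\tp Ay+\kappa v,\qquad
\mathcal K=\{\theta\in\Theta:\norm{\Pi y}^2\le E\}.
\]
On $\mathcal K$ we have $\norm y\le C\sqrt E$ and $\norm{Ay}+\sigma\asymp\sqrt E$. The
following estimates hold uniformly on $\mathcal K$ as $\bar x\to0$ and $E\to0$. Since
$\nabla h(\bar x)=0$, we have $\gamma=Ay+o(\sqrt E)$. Therefore $N\asymp\sqrt E$,
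$Ay/N=p+o(1)$ and $\Pi p=o(1)$. By Lemma~\ref{lem:model}(ii), $\Pi B(p-\Pi p)=0$.
Uniform continuity of $B$ then gives $\Pi b(\theta)=o(1)$. With \eqref{eq:key} we obtain
\begin{align*}
\dot E&=\sigma N\bigl(p^\tp B(p)+\kappa\tau S(p)+o(1)\bigr)\le-c_0\sigma N,\\
\tfrac{\rmd}{\rmd t}\norm{\Pi y}^2&=2\sigma(\Pi y)^\tp\Pi b(\theta)=o(\sigma N).
\end{align*}
So there is $r>0$ such that, if $\norm{\bar x}\le r$, both $E$ and
$E-\norm{\Pi y}^2$ have negative derivative on $\mathcal K\cap\{E\le r^2\}$.

Fix such an $\bar x$ and let $0<\kappa v_0\le r^2$. Consider the initial values
$(\bar x+y_0,v_0)$ with $y_0$ in the ball
$\mathcal D=\{y_0\in\ker A:\norm{y_0}^2\le\kappa v_0\}$. They lie in $\mathcal K$ and
have $E=\kappa v_0$. Suppose that each of these solutions reaches
$\{\norm{\Pi y}^2=E\}$, and let $T(y_0)$ be the first time it does so. The function
$E-\norm{\Pi y}^2$ is positive before $T(y_0)$ and negative just after it, so $T$ is
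continuous. Also $T=0$ on the boundary sphere of $\mathcal D$, and $\Pi y(T)\ne0$
because $E>0$. Thus
\[
y_0\longmapsto\sqrt{\kappa v_0}\;\Pi y(T)/\norm{\Pi y(T)}
\]
is a continuous retraction of $\mathcal D$ onto its boundary sphere. No such retraction
exists, by Brouwer's theorem. Hence one of the solutions stays in $\mathcal K$ forever.
It satisfies $\norm{m(t)-\bar x}\le C\sqrt{\kappa v_0}$ for all $t$, so for small $v_0$
it does not converge to $\theta^*$. Since $\bar x$ can be arbitrarily close to $0$,
the point $\theta^*$ is not locally attractive.
\qed\end{proof}

For $\alpha\ge0$, and among the points covered by the theorem, the flow thus has the
same asymptotically stable points as the gradient flow of $h$. No assumption on level
sets is needed. The next theorem gives the speed of convergence. Its first part also
applies to non-isolated minimizers.

\begin{theorem}\label{thm:rate}
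Let $\alpha>0$, and let $h$ be measurable and $\mathcal C^2$ near a local minimizer
$x^*$ with Hessian $A\ne0$.
\begin{itemize}
\item[(a)] Suppose that $\norm{\nabla h(x)}\ge c\,(h(x)-h(x^*))^\beta$ near $x^*$, where
$\frac12\le\beta<1$. Then $\theta^*=(x^*,0)$ is stable. Every solution that starts close
enough to $\theta^*$ converges to a point $(\bar x,0)$, where $\bar x$ is a local
minimizer with $h(\bar x)=h(x^*)$, and
\[
\norm{m(t)-\bar x}+\sigma(t)=
\begin{cases}O(e^{-ct})&\text{if }\beta=\frac12,\\
O\bigl(t^{-(1-\beta)/(2\beta-1)}\bigr)&\text{if }\beta>\frac12.\end{cases}
\]
\item[(b)] Suppose that $x^*$ is an isolated critical point and $A$ is singular. Then
every neighborhood of $\theta^*$ contains a nonempty open set of initial values in
$\Theta$ for which $t^{-1}\ln\norm{m(t)-x^*}\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
We use \eqref{eq:norm} and Lemma~\ref{lem:L}, where now $\kappa>0$.

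(a) Take $r\le1$ so small that \eqref{eq:L} holds, and that $h\ge0$ and the gradient
inequality hold for $\norm x\le r$. Since $S=\alpha$ on the unit sphere,
Lemma~\ref{lem:model}(i) allows us to decrease $r$ and choose $R>0$ such that
\begin{equation}\label{eq:grow}
s(\theta)\ge\alpha/2\qquad\text{if }\theta\in\U_r\text{ and }
\norm\gamma\ge R\sigma .
\end{equation}
On $\U_r$ we have $0<L^\beta\le C(\norm\gamma+\sigma^{2\beta})\le CN$. So \eqref{eq:L}
gives $\frac{\rmd}{\rmd t}L^{1-\beta}\le-c\sigma$. Since $\norm{\dot m}\le M\sigma$, a
solution in $\U_r$ satisfies, for $t\le t'$,
\[
\norm{m(t')-m(t)}\le C\,L(t)^{1-\beta},\qquad \kappa v(t')\le L(t).
\]
These bounds give stability. They also show that a solution starting near $\theta^*$
stays in $\U_{r/2}$, that $m(t)$ has a limit $\bar x$, and that
$\norm{m-\bar x}+\sigma\le CL^{1-\beta}$.

It remains to bound $L$. The ratio $\chi=\norm\gamma/\sigma$ satisfies
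$\dot\chi\le C-\alpha\chi/4$ whenever $\chi\ge R$, by \eqref{eq:gamma} and
\eqref{eq:grow}. So eventually $\chi\le\max\{R,8C/\alpha\}$, that is, $\sigma\ge cN$.
From then on $\dot L\le-cN^2\le-cL^{2\beta}$. Integration gives $L=O(e^{-ct})$ if
$\beta=\frac12$, and $L=O(t^{-1/(2\beta-1)})$ otherwise. This yields the rates. It also
shows that $h(\bar x)=0$, so $\bar x$ is a local minimizer.

(b) Let $\Pi$ be the orthogonal projection onto $\ker A$. For a constant $\Lambda>0$ put
\[
F=\sum_{i:\lambda_i>0}\frac{\gamma_i^2}{2\lambda_i}+\kappa v,\qquad
\mathcal O=\{\theta:F<\Lambda\norm{\Pi\gamma}^2\}.
\]
By \eqref{eq:gamma} and \eqref{eq:key},
\[
\dot F\le\sigma N\bigl(-2c_0+M\norm{\Pi p}+o(1)\bigr),\qquad
\Pi\dot\gamma=o(\sigma).
\]
Since $F\le CN^2$, the equality $F=\Lambda\norm{\Pi\gamma}^2$ implies
$\norm{\Pi p}^2\le C/\Lambda$. Fix $\Lambda$ so large that this forces
$M\norm{\Pi p}\le c_0$. Then, near $\theta^*$, the function
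$F-\Lambda\norm{\Pi\gamma}^2$ has negative derivative wherever it vanishes. Together
with Theorem~\ref{thm:local}, this shows that solutions starting in $\mathcal O$ close
to $\theta^*$ stay in $\mathcal O$ and converge to $\theta^*$.

On $\mathcal O$ we have $\sigma\le C\norm{\Pi\gamma}$. Hence
$\frac{\rmd}{\rmd t}\ln\norm{\Pi\gamma}\to0$ along these solutions. As
$\norm{\Pi\gamma}\le C\norm m$ and $m$ is bounded, $t^{-1}\ln\norm{m(t)}\to0$.

Finally, the open set $\mathcal O$ meets every neighborhood of $\theta^*$. Indeed, by the
implicit function theorem, $(I_d-\Pi)\nabla h(m)=0$ has solutions $m\ne0$ arbitrarily
close to $0$. These are not critical points, so $(m,v)\in\mathcal O$ for small $v$.
\qed\end{proof}

If $A$ is positive definite, the inequality in (a) holds with $\beta=\frac12$. So, when
$x^*$ is an isolated critical point in Theorem~\ref{thm:rate}, all nearby solutions
converge exponentially if and only if $A$ is positive definite. If $h$ is real analytic
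near $x^*$, the inequality holds for some $\beta\in[\frac12,1)$ by
{\L}ojasiewicz's theorem \cite{Loj}. Thus (a) covers every analytic local minimum with
nonzero Hessian, isolated or not.

The exponent in (a) is attained. For $h(x)=x_1^2+x_2^{2k}$ with $k\ge2$ we can take
$\beta=1-\frac1{2k}$, which gives $\norm{m(t)}=O(t^{-1/(2k-2)})$. On $\mathcal O$ we have
$m_2\ne0$ and $|\dot m_2|\le M\sigma\le C|m_2|^{2k-1}$, which gives the matching lower
bound.

We next show that the assumption on the derivatives in Theorem~\ref{thm:local} cannot
be dropped, for any choice of weights.

\begin{theorem}\label{thm:flat}
Let $d\ge2$. There is $h\in\mathcal C^\infty(\R^d)$, whose only critical point is its
global minimizer $0$, with the following property. For every $w$ satisfying (B1) and
every $v_0>0$, the solution from $(0,v_0)$ has $\inf_tv(t)>0$. In particular, $(0,0)$ is
not locally attractive.
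\end{theorem}
\begin{proof}
For $x\ne0$ put $\ell=\ln(1+\norm x^{-2})$, $\psi=\ell\sin\sqrt\ell$, and
\[
H(x)=\ell\cdot\Bigl(2-\frac{e^\psi x_1^2}{e^\psi x_1^2+x_2^2+\dots+x_d^2}\Bigr),
\qquad h(x)=\exp\bigl(-e^{H(x)}\bigr).
\]
Set $h(0)=0$. We have $|\psi|\le\ell\le H\le2\ell$, and the denominator is at least
$e^{-\ell}\norm x^2$. So, near $0$, each derivative of $e^H$ is bounded by a power of
$1/\norm x$, while $0<h(x)\le\exp(-\norm x^{-2})$. Hence $h$ is $\mathcal C^\infty$ and
$0$ is its unique global minimizer.

Let $P=\operatorname{diag}(e^{\psi/2},1,\dots,1)$, which depends only on $\norm x$. The
map $x\mapsto y=\norm x\,Px/\norm{Px}$ is a norm-preserving diffeomorphism of
$\R^d\setminus\{0\}$. Its inverse is obtained by replacing $P$ with $P^{-1}$. In the new
coordinates $H=\ln(1+\norm y^{-2})\,(2-y_1^2/\norm y^2)$, which has a negative radial
derivative. So $h$ has no critical point other than $0$.

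Since $h$ is even, $b(0,v)=0$, and the half-line $m=0$ is invariant. It therefore
suffices to find $\sigma_k\to0$ with $s(0,\sigma_k^2)>0$ for all large $k$, because $v$
cannot cross such a value downwards. Define $\sigma_k$ by
$\ln(1+1/(d\sigma_k^2))=(2\pi k)^2$. Fix $z$ with nonzero coordinates and
$\zeta=\ln(\norm z^2/d)\ne0$. At $x=\sigma_kz$ we have
\[
\ell=(2\pi k)^2-\zeta+o(1),\qquad \psi=-\pi k\,(\zeta+o(1)).
\]
So the fraction in $H$ tends to $0$ if $\zeta>0$ and to $1$ if $\zeta<0$, exponentially
fast in $k$. Thus
\[
H(\sigma_kz)=\begin{cases}2(2\pi k)^2-2\zeta+o(1)&\text{if }\norm z^2>d,\\
(2\pi k)^2-\zeta+o(1)&\text{if }\norm z^2<d.\end{cases}
\]
Let $u(z)=-1/\norm z$ for $\norm z^2>d$, and $u(z)=\norm z$ otherwise. As $h$ is a
decreasing function of $H$, almost every pair of points is eventually ordered in the
same way by $h(\sigma_k\,\cdot)$ and by $u$. The inequality in Lemma~\ref{lem:comp} and
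dominated convergence give $s(0,\sigma_k^2)\to s(u)$.

Let $q_0=\Pr[\norm Z^2>d]$. Then $W_u(z)\ge w(q_0)$ if $\norm z^2>d$, and
$W_u(z)\le w(q_0)$ otherwise. By Remark~\ref{rem:law},
\[
s(u)=\E\bigl[(W_u(Z)-w(q_0))(\norm Z^2/d-1)\bigr]>0,
\]
which completes the proof.
\qed\end{proof}

Finally, the decrease in \eqref{eq:L} is strong enough to absorb sampling noise. Fix a
population size $n\ge2$, weights $w_1\ge\dots\ge w_n\ge0$ that sum to one and are not
all equal, and a learning rate $\eta\in(0,\frac12]$. At step $k$, the pure rank-$\mu$
algorithm with one variance parameter draws $n$ independent standard normal vectors. It
sorts them as $Z^{1:n},\dots,Z^{n:n}$ by increasing value of $h(m_k+\sigma_k\,\cdot)$,
breaking ties by index, and sets
\begin{align*}
m_{k+1}&=m_k+\eta\sigma_kY_k,& Y_k&=\textstyle\sum_iw_iZ^{i:n},\\
v_{k+1}&=v_k(1+\eta X_k),& X_k&=\textstyle\sum_iw_i(\norm{Z^{i:n}}^2/d-1).
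\end{align*}
As in \cite[Remark~2]{AAH12}, we associate with it a weight function, namely
$w(q)=n\sum_iw_i\binom{n-1}{i-1}q^{i-1}(1-q)^{n-i}$. This function satisfies (B1).

\begin{theorem}\label{thm:stoch}
Suppose that $\alpha>0$ for this $w$. Let $h$ be measurable and $\mathcal C^2$ near a
local minimizer $x^*$ that is an isolated critical point with nonzero Hessian. There is
$\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, the probability that
$(m_k,v_k)\to(x^*,0)$ tends to one as $(m_0,v_0)\to(x^*,0)$ in $\Theta$.
\end{theorem}
\begin{proof}
Use \eqref{eq:norm}, and write $\E_k$ for expectation given the past up to
$\theta_k=(m_k,v_k)$. The conditional second moments of $X_k$ and $Y_k$ are uniformly
bounded. If the samples were sorted by $Q_p$, the means of $Y_k$ and $X_k$ would be
$B(p)$ and $S(p)$, because the rank of a sample at quantile $q$ is one plus a binomial
variable with parameters $n-1$ and $q$. Along the subsequences in the proof of
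Lemma~\ref{lem:model}(i), the order of $n$ fixed samples is almost surely eventually
their order under $Q_{\bar p}$. By dominated convergence, $\E_kY_k=B(p)+o(1)$ and
$\E_kX_k=S(p)+o(1)$ as $\theta_k\to\theta^*$. So, for small $r$ and $\theta_k\in\U_r$,
we have $p^\tp\E_kY_k+\kappa\tau\E_kX_k\le-c_0$, and \eqref{eq:grow} holds with $\E_kX_k$
in place of $s$.

Decrease $r$ so that $0$ is the only critical point, and the only point with $h\le0$,
in $\{\norm x\le2r\}$. Using a cutoff, choose a $\mathcal C^2$ function $\tilde h$ with
bounded Hessian that equals $h$ for $\norm x\le r$ and has a positive lower bound for
$\norm x\ge r$. Put $L_k=\tilde h(m_k)+\kappa v_k$. There is $a>0$ such that $L_k\ge a$
whenever $\theta_k\notin\U_r$. For $\theta_k\in\U_r$ and small $\eta$, Taylor's formula
and $v\le\sigma N$ give
\[
\E_kL_{k+1}\le L_k-c_0\eta\,\sigma_kN_k+C\eta^2v_k\le L_k-\tfrac12c_0\eta\,v_k .
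\]
Thus $L_k$, stopped on leaving $\U_r$, is a non-negative supermartingale. The
probability of ever leaving is at most $L_0/a$. On the event of never leaving, almost
surely $L_k$ converges and $\sum_kv_k<\infty$.

On the part of this event where $\lim L_k>0$, we have
$\norm{\nabla h(m_k)}/\sigma_k\to\infty$. So $\E_kX_k\ge\alpha/2$ for large $k$. Since
$X_k\ge-1$ and $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, eventually
\[
\E_k\ln(v_{k+1}/v_k)\ge\eta\alpha/2-C\eta^2\ge\eta\alpha/4,
\]
provided that $\eta$ is small. The increments of $\ln v_k$ have bounded second moments,
so the strong law for martingale differences gives $v_k\to\infty$ almost surely on this
part. It therefore has probability zero. Hence $\theta_k\to\theta^*$ with probability
at least $1-L_0/a$.
\qed\end{proof}

\section{Conclusion}

For all weights satisfying (B1), we have characterized the asymptotically stable points
of the ES-IGO-flow among the points where the gradient or the Hessian is nonzero. In the
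local theorem of \cite{AAH12}, the condition $\alpha>0$ becomes $\alpha\ge0$, and a
positive definite Hessian becomes a nonzero Hessian at a local minimizer that is an
isolated critical point. Neither of the new conditions can be dropped. Global
convergence extends from quadratics to differentiable convex functions with a unique
minimizer.

Our constants come from compactness and are not explicit, and we have not given rates for
$\alpha=0$. The function in Theorem~\ref{thm:flat} is not analytic. We leave open whether,
for $\alpha\ge0$, every isolated local minimizer of an analytic function is locally
asymptotically stable when its Hessian vanishes.

\end{document}
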